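# Solving Interpretable Kernel Dimension Reduction Globally

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretable kernel dimension reduction (IKDR) applies a linear projection to the data first and a kernel second. The projection is easy to read, but choosing it is a non-convex problem, and the Iterative Spectral Method (ISM) of Wu et al. has only local guarantees. We prove global guarantees on arbitrary data, for every positive semi-definite label matrix and every inner-product kernel with nonnegative Taylor coefficients.

The main tool is a *secant matrix*, obtained by replacing the derivative in ISM's matrix $\Phi$ with a divided difference. Its eigenvalues certify a bound on the global optimum. In polynomially many $d\times d$ eigendecompositions, we find an $r$-dimensional projection that loses at most $(1+\varepsilon)\frac{r+1}{r+1-q}$ times as much dependence as the best $q$-dimensional one. The factor does not depend on the kernel or its degree. Under a variant of the Unique Games Conjecture, it is optimal for every fixed ratio $r/q>1$. The method extends to the conditional covariance objective of Fukumizu, Bach and Jordan, to other smooth kernel machines, and to feature selection.

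## 1 Introduction

Kernel dimension reduction can project after the feature map or before it. Projecting afterwards, as in kernel PCA [1], gives an eigenvalue problem, but the new features are hard to explain. Projecting first gives features that are linear combinations of the measured variables. The projection is then chosen to optimize the Hilbert–Schmidt Independence Criterion (HSIC) [2] or a conditional covariance [3]. Both objectives are non-convex.

Existing solvers are local. They include gradient methods on the Stiefel manifold [4] and column-by-column ascent [5]. Wu et al. [6, 7] introduced the much faster ISM, which repeatedly replaces the projection with the dominant eigenvectors of a $d\times d$ matrix $\Phi$. For a large family of kernels, [7] proves that the iterates have a convergent subsequence and that a fixed point with a sufficient eigengap satisfies second-order necessary conditions. Neither statement compares the output with the best projection.

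Global results are known for related problems. With the kernel $(x^Tx')^p$, IKDR is a symmetric Tucker approximation of order $p$. The higher-order SVD solves it within a factor $p$ in squared error [8], and this bound is tight [9]. Sketching achieves the factor $1+\varepsilon$ for tensor trains and tree networks, at ranks that grow with the order [10]. It chooses a separate factor for each mode, whereas IKDR needs one subspace for all modes of possibly infinitely many tensors. When the label matrix is diagonal, IKDR becomes a form of robust subspace approximation [11, 12, 13]. Methods for that problem use a loss that is a sum over points, and HSIC is not such a sum.

In this paper we show that eigendecompositions solve IKDR globally, up to a controlled increase in dimension. We assume nothing about the distribution of the data and need no eigengap.

**Contributions.**

- We extend the Eckart–Young lower bound to inner-product kernels. This gives a certificate of global quality (Theorem 1).
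- We modify ISM so that every fixed point is globally near-optimal (Theorem 2), and we reach such a guarantee in polynomially many steps (Theorem 3).
- We extend the result to regularized kernel machines, including the objective of [3] (Theorem 4).
- We prove that the trade-off in Theorem 3 is conditionally optimal (Theorem 5), and that neither of our two structural assumptions can simply be dropped (Proposition 1).

## 2 The Dependence Lost by a Projection

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $K_{XW}$ be the kernel matrix of the points $W^Tx_i$. The IKDR problem of [7] is

$$\max_{W\in\mathbb R^{d\times q}}\ \operatorname{Tr}(\Gamma K_{XW})\quad\text{s.t.}\quad W^TW=I. \tag{1}$$

We assume that $\Gamma$ is positive semi-definite (PSD). This holds in supervised reduction, where $\Gamma=HK_YH$, $K_Y$ is the label kernel matrix and $H$ is the centering matrix. It also holds for the unsupervised and semi-supervised subproblems in [7]. It can fail for alternative clustering.

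**Definition 1.** An *inner-product kernel* is a kernel $f(x^Tx')$, where $f(\beta)=\sum_{k\ge0}c_k\beta^k$ has coefficients $c_k\ge0$ and radius of convergence greater than $\max_i\|x_i\|^2$.

Nonnegative coefficients are what positive definiteness in every dimension requires [14]. The class contains the linear, polynomial and exponential kernels, and it is closed under products and conic combinations. Rescaling $\Gamma$ also covers the Gaussian kernel in the form $\exp\big(-(\|x\|^2+\|x'\|^2-2x^TWW^Tx')/2\sigma^2\big)$. The Gaussian kernel of the projected distance is different, and we return to it in Section 4.

**The feature space.** Write $\Gamma_{ij}=y_i^Ty_j$ with $y_i\in\mathbb R^m$. Let $\mathcal F$ be the Hilbert space of square-summable sequences $Z=(Z_k)_{k\ge0}$ with $Z_k\in\operatorname{Sym}^k(\mathbb R^d)\otimes\mathbb R^m$. Put

$$\varphi(x)=(\sqrt{c_k}\,x^{\otimes k})_{k\ge0},\qquad T=\sum_i\varphi(x_i)\otimes y_i\in\mathcal F.$$

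For $0\preceq M\preceq I$, let $\widehat M$ act on $Z_k$ by $M^{\otimes k}$, leaving the factor $\mathbb R^m$ unchanged. Then $\widehat M\varphi(x)=\varphi(Mx)$, and

$$F(M):=\sum_{i,j}\Gamma_{ij}f(x_i^TMx_j)=\langle T,\widehat MT\rangle.$$

If $P=WW^T$ projects onto a subspace $V$, then $\widehat P$ is an orthogonal projection. We call its range $\mathcal F_V$. The dependence lost by $W$ is

$$\Delta(W)=\operatorname{Tr}(\Gamma K_X)-\operatorname{Tr}(\Gamma K_{XW})=\|T-\widehat PT\|^2.$$

Solving Eq. (1) is the same as minimizing $\Delta$. We write $\Delta_q$ for the minimum over $q$ orthonormal columns. Adding columns never increases $\Delta$.

**Kernel machines.** Each $g\in\mathcal F$ defines a function $g(x)=\langle g,\varphi(x)\rangle\in\mathbb R^m$. Consider

$$R(g)=\ell\big(g(x_1),\dots,g(x_n)\big)+\tfrac\mu2\|g\|^2,$$

where $\mu>0$ and $\ell$ is convex with a $(1/n)$-Lipschitz gradient. Ridge and logistic regression have this form. The condition number of $R$ is at most $\kappa=1+\|K_X\|/(n\mu)$.

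Training the machine on $XW$ gives the value $\min_{\mathcal F_V}R$. The cost of projecting is therefore

$$\mathcal E(W)=\min_{\mathcal F_V}R-\min_{\mathcal F}R.$$

Let $\mathcal E_q$ be its minimum over $q$ columns. For $\ell(u)=\|H(u-Y)\|_F^2/2n$ and $K_Y=YY^T$,

$$\min_{\mathcal F_V}R=\tfrac\mu2\operatorname{Tr}\big(HK_YH\,(HK_{XW}H+n\mu I)^{-1}\big).$$

Up to the constant factor, this is the objective of Fukumizu, Bach and Jordan [3].

## 3 From Local to Global Guarantees

**The secant matrix.** For an inner-product kernel, ISM evaluates the gradient

$$\Phi(M)=\sum_{i,j}\Gamma_{ij}f'(x_i^TMx_j)\,x_ix_j^T$$

at $M=WW^T$. This matrix can be blind to discarded directions. Take $f(\beta)=\beta^2$, $x_i=e_i$ and a positive diagonal $\Gamma$. Every coordinate subspace is then a fixed point with an eigengap, however much weight it omits.

We allow directions to be discarded partially. A matrix $0\preceq Q\preceq I$ records how much of each is discarded, and its loss is $L(Q)=F(I)-F(I-Q)$. Thus $\Delta(W)=L(I-WW^T)$.

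**Definition 2.** Let $b_{ij}=x_i^Tx_j$ and $\beta_{ij}=x_i^T(I-Q)x_j$. The *secant matrix* is

$$\bar\Phi(Q)=\int_0^1\Phi(I-tQ)\,dt=X^T\Psi X,\qquad \Psi_{ij}=\Gamma_{ij}\frac{f(b_{ij})-f(\beta_{ij})}{b_{ij}-\beta_{ij}}.$$

The quotient is read as $f'(b_{ij})$ when $b_{ij}=\beta_{ij}$.

| Kernel $f(\beta)$ | Weight in $\Phi$ | Weight in $\bar\Phi$ |
|---|---|---|
| $\beta$ | $1$ | $1$ |
| $(\beta+c)^p$ | $p(\beta+c)^{p-1}$ | $\sum_{j=0}^{p-1}(b+c)^j(\beta+c)^{p-1-j}$ |
| $e^\beta$ | $e^\beta$ | $(e^b-e^\beta)/(b-\beta)$ |

*Table 1: Weights multiplying $\Gamma_{ij}x_ix_j^T$.*

**A global certificate.** The matrix $Q^{1/2}\bar\Phi(Q)Q^{1/2}$ is PSD and has trace $L(Q)$, so it distributes the loss among directions. Our first theorem says that no $q$-dimensional projection can save more than its $q$ largest shares. We list eigenvalues in decreasing order.

**Theorem 1.** *For every $0\preceq Q\preceq I$ and every $q$,*

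$$\Delta_q\ \ge\ \sum_{i>q}\lambda_i\big(Q^{1/2}\bar\Phi(Q)Q^{1/2}\big).$$

For the linear kernel and $Q=I$, this is the Eckart–Young bound.

**Fixed points.** The certificate is strongest when no share is large. We therefore cap the shares at a level $\tau$. For a symmetric matrix $B$, let $[B]_{\ge1}$ be obtained by raising all eigenvalues below $1$ to $1$.

**Theorem 2.** *Let $\tau>0$ and suppose that $Q^{-1}=[\bar\Phi(Q)/\tau]_{\ge1}$. Let $W$ consist of the $r$ eigenvectors of $\bar\Phi(Q)$ with eigenvalue greater than $\tau$. Then $\Delta(W)\le\Delta_q+q\tau$ for every $q$, and*

$$\Delta(W)\le\frac{r}{r-q}\,\Delta_q\qquad\text{for every }q<r.$$

Both theorems are proved in Appendix B.

**The secant ISM algorithm.** Algorithm 1 damps the fixed-point iteration and lowers $\tau$ until the budget of $r$ columns is exhausted. We call one pass through its outer loop a *phase*. If $\operatorname{rank}\Phi(I)\le r$, we skip the algorithm and return a basis of the range of $\Phi(I)$, which has zero loss.

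> **Algorithm 1: Secant ISM**
>
> **Input:** $X$, $\Gamma$, $f$, a budget $r\ge1$ and an accuracy $\varepsilon\in(0,1]$.
>
> **Initialization:** $\gamma=\varepsilon/(10(r+1))$, $\ \tau=\Lambda:=\operatorname{Tr}\Phi(I)$, $\ Q_+=I$.
>
> **Loop:**
> 1. Repeat the step
> $$Q\leftarrow Q_+,\qquad \eta\leftarrow\frac{\tau}{4(\tau+L(Q))},\qquad Q_+\leftarrow\big[(1-\eta)Q^{-1}+\eta\bar\Phi(Q)/\tau\big]_{\ge1}^{-1}$$
> until $\|Q^{-1/2}Q_+Q^{-1/2}-I\|\le\gamma\eta$ in operator norm.
> 2. If $L(Q)\ge(1-\gamma)(r+1)\tau$, reject the phase and return the stored $W$.
> 3. Otherwise accept the phase. Store $M=I-Q_+$ and an orthonormal basis $W$ of its range. Set $\tau\leftarrow\tau/(1+\gamma)$.

**Theorem 3.** *Suppose $\operatorname{rank}\Phi(I)>r$. Algorithm 1 returns $W$ with at most $r$ orthonormal columns such that, for every $1\le q\le r$,*

$$\Delta(W)\le(1+\varepsilon)\,\frac{r+1}{r+1-q}\,\Delta_q.$$

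*It takes $O(r^5\varepsilon^{-3}\mathcal L^3)$ steps, where $\mathcal L=\log\big(2(r+1)\Lambda/\Delta_r\big)$.*

Thus $2q$ columns come within a factor $2(1+\varepsilon)$ of the best $q$ columns, and $O(q/\varepsilon)$ columns come within $1+\varepsilon$. With exactly $q$ columns the factor is $(1+\varepsilon)(q+1)$, again for every kernel in the class. The proof is in Appendices C and D.

**One projection for many problems.** The output also serves every problem dominated by the one it was computed for.

**Corollary 1.** *Let $W$ be the output in Theorem 3. Let $0\preceq\tilde\Gamma\preceq\Gamma$, and let $\tilde K$ come from a kernel with coefficients $0\le\tilde c_k\le c_k$. Then every $W_*$ with $q\le r$ orthonormal columns satisfies*

$$\operatorname{Tr}(\tilde\Gamma\tilde K_{XW})\ge\operatorname{Tr}(\tilde\Gamma\tilde K_{XW_*})-\frac{(1+\varepsilon)q}{r+1-q}\,\Delta_q,$$

*where $\Delta_q$ refers to $\Gamma$ and $f$.*

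Unsupervised IKDR optimizes jointly over $W$ and $\tilde\Gamma=HYY^TH$ with $Y^TY=I$. All these matrices are dominated by $H$. One run with $\Gamma=H$, followed by one eigendecomposition for $Y$, therefore solves the joint problem to the stated accuracy.

**Extending the guarantee to kernel machines.** We alternate a gradient step on $R$ with the shrinkage $T\mapsto\widehat MT$ computed by Algorithm 1. Appendix E gives the procedure and proves the following.

**Theorem 4.** *For $1\le q<d$ and $\varepsilon\in(0,1]$, one can compute $W$ with at most $54\kappa q/\varepsilon$ orthonormal columns such that*

$$\mathcal E(W)\le(1+\varepsilon)\,\mathcal E_q.$$

*The computation uses one fit of the full kernel machine and $O(\kappa\log(2\kappa/\varepsilon)\log(2\kappa q))$ runs of Algorithm 1, each on $O(n\kappa\log(2\kappa/\varepsilon))$ points.*

**Feature selection.** HSIC is also used to choose a subset of the original variables, usually by greedy search [15].

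**Corollary 2.** *Replace $\bar\Phi(Q)$ and $\Phi(I)$ by their diagonal parts. Then Theorems 3 and 4 hold with all projections, including those defining $\Delta_q$, $\Delta_r$ and $\mathcal E_q$, restricted to subsets of the original features.*

**Complexity analysis.** We count exact arithmetic operations, evaluations of $f$ and $f'$, and eigendecompositions. One step costs $O(n^2d+nd^2+d^3)$, and no tensor is ever formed. The kernel enters the number of steps only through the logarithm $\mathcal L$. If $f$ has degree $p$, then $\Delta_r\ge\lambda_{r+1}(\Phi(I))/p$ (Appendix A). Hence $\mathcal L$ is polynomial in $p$ and in the bit length of rational input.

**Origins of the method.** The filter $\lambda\mapsto(1-\tau/\lambda)_+$, which gives the eigenvalues of $I-Q$ in Theorem 2, appears in the reweighted least squares solver of [16]. Equalizing shares among directions is the idea behind Tyler's estimator [17] and the recovery algorithm of [11]. Our convergence proof uses a matrix version of the potential for the Shapley value [18], in the manner of non-oblivious local search [19], together with a Bregman gradient step [20]. The outer argument for Theorem 4 follows the analysis of iterative thresholding [21]. The ratio $(r+1)/(r+1-q)$ also arises in column subset selection [22].

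## 4 Limits of Global Guarantees

**The trade-off is optimal.** For $r=\rho q$ and large $q$, the factor in Theorem 3 approaches $\rho/(\rho-1)$ as $\varepsilon\to0$. The matching lower bound assumes the Bansal–Khot strengthening of the Unique Games Conjecture [23], stated as Hypothesis 3 in [24].

**Theorem 5.** *Assume the Bansal–Khot hypothesis, and fix a rational $\rho>1$ and $\zeta>0$. Given $X$, a PSD matrix $\Gamma$, an integer $q$ and the kernel $\beta^p$ with $p$ in unary, it is NP-hard to distinguish*

$$\Delta_q\le1-1/\rho+\zeta\qquad\text{from}\qquad\Delta_{\lfloor\rho q\rfloor}\ge1-\zeta.$$

**Both assumptions are needed.** Let $\mathrm{OPT}_q$ be the value of Eq. (1). For each $\theta>0$, Theorem 3 uses $O_\theta(q)$ columns to achieve

$$\operatorname{Tr}(\Gamma K_{XW})\ge\mathrm{OPT}_q-\theta\,\big|\operatorname{Tr}(\Gamma K_X)-\mathrm{OPT}_q\big|. \tag{2}$$

This guarantee does not extend to all the problems considered in [7].

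**Proposition 1.** *There is a constant $\theta>0$ for which it is NP-hard to achieve Eq. (2), with any number of orthonormal columns, in each of these settings:*

*(a) $\Gamma$ is PSD and the kernel is a Gaussian function of $\|W^T(x-x')\|$;*

*(b) $\Gamma$ is indefinite and the kernel is the inner-product kernel $f(\beta)=2^\beta$.*

The proofs are in Appendices F and G.

## 5 Conclusion

For inner-product kernels and PSD label matrices, replacing the derivative in ISM with a secant turns local guarantees into global ones. The resulting method uses only $d\times d$ eigendecompositions and certifies its own output. Its approximation factor is independent of the kernel and conditionally optimal. We have not evaluated it experimentally or optimized the number of steps. We do not know whether the linear dependence on $\kappa$ in Theorem 4 is necessary.

## Appendix A: Properties of the Loss

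Each $T_k$ is symmetric in its first $k$ slots. For a symmetric matrix $A$, differentiating $F$ term by term therefore gives

$$\operatorname{Tr}(A\Phi(M))=\sum_k k\,\langle T_k,(A\otimes M^{\otimes(k-1)})T_k\rangle, \tag{3}$$

$$\nabla^2F(M)[A,A]=\sum_k k(k-1)\,\langle T_k,(A\otimes A\otimes M^{\otimes(k-2)})T_k\rangle. \tag{4}$$

In particular, for $P=WW^T$,

$$\operatorname{Tr}((I-P)\Phi(I))=\sum_k k\,\|((I-P)\otimes I)T_k\|^2.$$

By symmetry, this vanishes exactly when $\widehat PT=T$. Hence $\Delta_r=0$ if and only if $\operatorname{rank}\Phi(I)\le r$. If $f$ has degree $p$, the sum is at most $p\Delta(W)$, which gives $\Delta_r\ge\lambda_{r+1}(\Phi(I))/p$.

Define an operator on $\mathcal F$ and a potential by

$$N_Q=I-\widehat{(I-Q)},\qquad U(Q)=\int_0^1L(tQ)\,\frac{dt}t.$$

Then $0\preceq N_Q\preceq I$ and $L(Q)=\langle T,N_QT\rangle$.

**Lemma 1.** *Let $0\preceq Q,Q'\preceq I$ and $0\le\delta\le1$.*

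*(a) $0\preceq\bar\Phi(Q)\preceq\Phi(I)$ and $\operatorname{Tr}(Q\bar\Phi(Q))=L(Q)$.*

*(b) $N_Q$ is increasing in $Q$. If $(1-\delta)Q\preceq Q'\preceq(1+\delta)Q$, then $(1-\delta)N_Q\preceq N_{Q'}\preceq(1+\delta)N_Q$.*

*(c) $\nabla U=\bar\Phi$. If $\Lambda\ge\operatorname{Tr}\Phi(I)$ and $0<\tau\le\Lambda$, then $L(Q)\le U(Q)\le\tau+L(Q)\log(\Lambda/\tau)$.*

*(d) If $-\delta Q\preceq A\preceq\delta Q$, then $|\nabla^2U(Q)[A,A]|\le\delta^2L(Q)$.*

*Proof.* (a) Tensor powers preserve the order of PSD matrices, so the inequalities follow from Eq. (3). The identity follows by integrating $\frac d{dt}L(tQ)=\operatorname{Tr}(Q\Phi(I-tQ))$.

(b) Monotonicity again follows from that of tensor powers. In an eigenbasis of $Q$, the operator $I-(I-tQ)^{\otimes k}$ is diagonal. Its entries have the form $1-\prod_j(1-tu_j)$ with $u_j\in[0,1]$. They are concave in $t\in[0,1]$ and vanish at $0$. Thus $N_{tQ}\succeq tN_Q$, and

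$$(1-\delta)N_Q\preceq N_{(1-\delta)Q}\preceq N_{Q'}\preceq(1+\delta)N_{Q'/(1+\delta)}\preceq(1+\delta)N_Q.$$

(c) Differentiate under the integral to obtain the gradient. By (a) and the proof of (b),

$$tL(Q)\le L(tQ)\le\min\{t\Lambda,L(Q)\}.$$

Integrate against $dt/t$, splitting the upper bound at $t=\tau/\Lambda$.

(d) Write $A=Q^{1/2}BQ^{1/2}$ with $B$ symmetric and $\|B\|\le\delta$. Then $\pm A\otimes A\preceq\delta^2Q\otimes Q$. Put $h(t)=L(tQ)$. By Eq. (4),

$$|\nabla^2U(Q)[A,A]|=\Big|\int_0^1t\,\nabla^2F(I-tQ)[A,A]\,dt\Big|\le-\delta^2\int_0^1t\,h''(t)\,dt=\delta^2\big(h(1)-h'(1)\big).$$

Since $h'(1)\ge0$, the claim follows. ∎

## Appendix B: Proof for Theorems 1 and 2

The idea is to map $\mathcal F$ to a space of matrices in which every element of $\mathcal F_V$ has rank at most $\dim V$.

**Lemma 2.** *Let $s$ be the sum of the $q$ largest eigenvalues of $Q^{1/2}\bar\Phi(Q)Q^{1/2}$. For every $q$-dimensional $V$ and every $Z\in\mathcal F_V$,*

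$$L(Q)-\langle T-Z,N_Q(T-Z)\rangle=2\langle T,N_QZ\rangle-\langle Z,N_QZ\rangle\le s.$$

*Proof.* The equality is an expansion of the quadratic form. For the inequality, put $M_t=I-tQ$. For any $Z\in\mathcal F$ define

$$(JZ)(k,t)=\sqrt k\,\big(Q^{1/2}\otimes(M_t^{1/2})^{\otimes(k-1)}\big)Z_k,\qquad k\ge1,\ t\in[0,1].$$

Regard $JZ$ as a matrix with $d$ rows, indexed by the first tensor slot. Its columns are indexed by $k$, $t$ and all remaining slots, with Lebesgue measure on $t$. The linear map $J$ has three properties.

First, the symmetry of $Z_k$ gives

$$\|JZ\|^2=\sum_k\int_0^1k\langle Z_k,(Q\otimes M_t^{\otimes(k-1)})Z_k\rangle\,dt=-\sum_k\int_0^1\frac d{dt}\langle Z_k,M_t^{\otimes k}Z_k\rangle\,dt=\langle Z,N_QZ\rangle.$$

Hence $J^*J=N_Q$.

Second, Eq. (3) shows that the Gram matrix of the rows of $JT$ is $Q^{1/2}\bar\Phi(Q)Q^{1/2}$.

Third, if $Z\in\mathcal F_V$, every column of $JZ$ lies in $Q^{1/2}V$. This subspace does not depend on $k$ or $t$.

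Let $\Pi$ project onto $Q^{1/2}V$, so that $\operatorname{rank}\Pi\le q$. For $Z\in\mathcal F_V$,

$$2\langle T,N_QZ\rangle-\langle Z,N_QZ\rangle=2\langle\Pi JT,JZ\rangle-\|JZ\|^2\le\|\Pi JT\|^2=\operatorname{Tr}\big(\Pi Q^{1/2}\bar\Phi(Q)Q^{1/2}\big)\le s.\qquad∎$$

*Proof of Theorem 1.* Let $P$ be an optimal projection of rank $q$, and take $Z=\widehat PT$. Since $N_Q\preceq I$, Lemma 2 gives $\Delta_q=\|T-Z\|^2\ge L(Q)-s$. By Lemma 1(a), $L(Q)$ is the sum of all the eigenvalues. ∎

*Proof of Theorem 2.* The matrices $Q$ and $\bar\Phi(Q)$ commute. If $\lambda_i$ are the eigenvalues of $\bar\Phi(Q)$, those of $Q^{1/2}\bar\Phi(Q)Q^{1/2}$ are $\min\{\lambda_i,\tau\}$. Thus $L(Q)\ge r\tau$, and Theorem 1 gives $L(Q)\le\Delta_q+q\tau$. For $q<r$, these imply $(1-q/r)L(Q)\le\Delta_q$. Finally, $I-WW^T\preceq Q$, so $\Delta(W)\le L(Q)$. ∎

## Appendix C: Analysis of One Phase

In this appendix $r\ge1$ is arbitrary, and the initial level $\Lambda$ may be any positive upper bound on $\operatorname{Tr}\Phi(I)$. For one step, write

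$$S=Q^{-1},\qquad B=(1-\eta)S+\eta\bar\Phi/\tau,\qquad S_+=Q_+^{-1}=[B]_{\ge1},$$

where $\bar\Phi=\bar\Phi(Q)$. Also put $L=L(Q)$, $\Xi=Q^{-1/2}Q_+Q^{-1/2}-I$ and $\delta=\|\Xi\|$.

By induction, $I\preceq S\preceq(\Lambda/\tau)I$ throughout. The first phase ends after one step with $Q_+=I$. It is accepted because $L(I)\le\Lambda$ and $(1-\gamma)(r+1)>1$.

**Lemma 3.** *A phase at level $\tau$ ends after $O\big(r^2\gamma^{-2}(1+\log(\Lambda/\tau))^2\big)$ steps.*

*Proof.* We show that $G(Q)=U(Q)-\tau\log\det Q$ decreases. Note that $G\ge U\ge L\ge0$.

*The step is short.* Since $B\succeq(1-\eta)S\succeq(1-\eta)I$, we have $0\preceq S_+-B\preceq\eta I\preceq\eta S$. Lemma 1(a) gives $\bar\Phi\preceq LS$. Therefore

$$\tfrac34S\preceq(1-\eta)S\preceq S_+\preceq(1+\eta L/\tau)S\preceq\tfrac54S.$$

The eigenvalues $\xi_i$ of $\Xi$ thus lie in $[-\frac15,\frac13]$.

*The linear term.* Put $A=Q_+-Q$. The matrix $S_+-B$ is PSD, and $(S_+-B)(I-Q_+)=0$. Hence

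$$\langle S_+-B,A\rangle=\langle S_+-B,I-Q\rangle\ge0.$$

Since $B-S=(\eta/\tau)\nabla G(Q)$, it follows that

$$\langle\nabla G(Q),A\rangle\le\frac\tau\eta\langle S_+-S,A\rangle=-\frac\tau\eta\sum_i\frac{\xi_i^2}{1+\xi_i}\le-3(\tau+L)\sum_i\xi_i^2.$$

*The remainder.* Every $Q'$ on the segment from $Q$ to $Q_+$ satisfies $\pm A\preceq\frac54\delta Q'$ and, by Lemma 1(b), $L(Q')\le\frac43L$. By Lemma 1(d), the Taylor remainder of $U$ is at most $\frac12\cdot\frac{25}{16}\cdot\frac43\delta^2L\le2\delta^2L$. The remainder of $-\tau\log\det$ is $\tau\sum_i(\xi_i-\log(1+\xi_i))\le\tau\sum_i\xi_i^2$. As $\delta^2\le\sum_i\xi_i^2$,

$$G(Q_+)\le G(Q)-(\tau+L)\delta^2.$$

A step that does not end the phase has $\delta>\gamma\eta$. It lowers $G$ by at least $\gamma^2\tau^2/(16(\tau+L))$.

*The initial value.* Every phase after the first starts from the output of an accepted phase at level $(1+\gamma)\tau$. By Lemma 4(a) below, whose proof uses only the stopping rule, this output has loss at most $2(r+1)\tau$ and at most $r$ eigenvalues below $1$. Each of them is at least $\tau/\Lambda$.

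Put $b=1+\log(\Lambda/\tau)$. Lemma 1(c) gives $G\le3(r+1)\tau b$ at the start, so $\tau+L\le4(r+1)\tau b$ throughout the phase. There are therefore at most $1+192(r+1)^2b^2/\gamma^2$ steps. ∎

**Lemma 4.** *At the end of every phase,*

$$Q^{1/2}\bar\Phi(Q)Q^{1/2}\preceq(1+2\gamma)\tau I. \tag{5}$$

*If the phase is accepted, then $M=I-Q_+$ and $N=I-\widehat M$ satisfy:*

*(a) $\operatorname{rank}M\le r$ and $(1-2\gamma)\tau\operatorname{rank}M\le\langle T,NT\rangle<(r+1)\tau$.*

*(b) For every $q\ge1$, every $q$-dimensional $V$ and every $Z\in\mathcal F_V$,*

$$2\langle T,NZ\rangle-\langle Z,NZ\rangle\le(1+\varepsilon/5)q\tau.$$

*Proof.* The stopping rule gives $\delta\le\gamma\eta\le\gamma/4$. Thus $B\preceq S_+\preceq(1+2\delta)S$. Subtracting $(1-\eta)S$ gives $\eta\bar\Phi/\tau\preceq(\eta+2\delta)S$, which implies Eq. (5).

(a) Let $P$ project onto the range of $M$, and let $r'=\operatorname{rank}M$. On this range $B$ and $S_+$ agree. Since $Q_+\preceq(1+\delta)Q$,

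$$r'=\operatorname{Tr}\big(PQ_+^{1/2}BQ_+^{1/2}\big)\le(1+\delta)\big((1-\eta)r'+\eta L/\tau\big).$$

Using $1/(1+\delta)\ge1-\delta$, we get $(\eta-\delta)r'\le\eta L/\tau$, and so $(1-\gamma)r'\tau\le L$. Acceptance means $L<(1-\gamma)(r+1)\tau$, so $r'\le r$. The other two inequalities follow from $(1-\delta)L\le\langle T,NT\rangle\le(1+\delta)L$, which is Lemma 1(b).

(b) Put $s=(1+2\gamma)q\tau$. By Lemma 1(b), Lemma 2 and Eq. (5), the left side is

$$\langle T,NT\rangle-\langle T-Z,N(T-Z)\rangle\le(1+\delta)L-(1-\delta)(L-s)\le s+2\delta L.$$

Finally, $2\gamma\le\varepsilon/10$ and $2\delta L\le\gamma(r+1)\tau/2=\varepsilon\tau/20$. ∎

## Appendix D: Proof for Theorem 3 and the Corollaries

*Proof of Theorem 3.* In an accepted phase $M\preceq WW^T$. Lemma 4(a) therefore gives

$$0<\Delta_r\le\Delta(W)\le\langle T,NT\rangle<(r+1)\tau. \tag{6}$$

Hence every phase that is run has $\log(\Lambda/\tau)\le\mathcal L$. Also $\mathcal L>1$, because $\Delta_r\le L(I)\le\Lambda$. There are $O(\mathcal L/\gamma)$ phases, and Lemma 3 gives the stated number of steps.

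Let $\tau$ be the last accepted level. Apply Theorem 1 to the matrix $Q$ of the rejected phase, whose level is $\tau/(1+\gamma)$. By Eq. (5) and the rejection rule,

$$\Delta_q\ge\frac{\tau}{1+\gamma}\big((1-\gamma)(r+1)-(1+2\gamma)q\big)\ge\frac{1-3\varepsilon/10}{1+\varepsilon/20}\,(r+1-q)\,\tau.$$

The second inequality uses $r+1-q\ge1$. Since $\varepsilon\le1$, we obtain

$$\tau\le(1+\varepsilon/2)\,\frac{\Delta_q}{r+1-q}. \tag{7}$$

Eqs. (6) and (7) prove the theorem. ∎

*Proof of Corollary 1.* The secant matrix is bilinear in $(\Gamma,f)$. It is PSD whenever $\Gamma$ is PSD and $f$ has nonnegative coefficients. The secant matrix and the loss of the dominated problem are therefore at most those of the original problem.

Besides the bound on $\delta$, the proof of Lemma 4(b) uses only Eq. (5) and $L<(r+1)\tau$. It thus applies to the vector $\tilde T$ of the dominated problem, with the same $M$. Let $Z$ be the projection of $\tilde T$ onto $\mathcal F_V$, where $V$ is the span of $W_*$. Then

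$$\tilde\Delta(W)\le\langle\tilde T,N\tilde T\rangle\le\|\tilde T-Z\|^2+(1+\varepsilon/5)q\tau=\tilde\Delta(W_*)+(1+\varepsilon/5)q\tau.$$

Now use Eq. (7) and $(1+\varepsilon/5)(1+\varepsilon/2)\le1+\varepsilon$. ∎

*Proof of Corollary 2.* All iterates are now diagonal, so the columns of $W$ can be taken to be coordinate vectors. For a coordinate subspace $V$, the projection $\Pi$ in Lemma 2 is diagonal. That lemma therefore holds with $s$ equal to the sum of the $q$ largest diagonal entries.

The diagonal part of $\bar\Phi(Q)$ is PSD and at most $\Lambda I$. It has the same inner product as $\bar\Phi(Q)$ with every diagonal matrix, in particular with $Q$ and $Q_+-Q$. Likewise, the test for zero loss in Appendix A involves only the diagonal of $\Phi(I)$ when $P$ is diagonal. These are the only properties used in Appendices C, D and E. ∎

## Appendix E: Proof for Theorem 4

The function $R$ is $\mu$-strongly convex, and its gradient is $\kappa\mu$-Lipschitz. Shift and scale it so that its minimum is $0$, its gradient is $1$-Lipschitz, and it is $\alpha$-strongly convex with $\alpha=1/\kappa$. Let $g_0$ be its minimizer. Choose a $q$-dimensional $V$ and $z\in\mathcal F_V$ with $R(z)=\mathcal E_q$.

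**Finding the scale.** Let $\Delta_q$ refer to the vector $T=g_0$, which is a kernel expansion over the data. Strong convexity and smoothness give

$$\alpha\Delta_q/2\le\mathcal E_q\le\Delta_q/2.$$

If $\Delta_q=0$, the range of $\Phi(I)$ is an exact solution. Otherwise Theorem 3 with $r=q$ estimates $\Delta_q$ within a factor $2(q+1)$. We can then list $O(\log(2\kappa q))$ values $e$, one of which satisfies $e\le\mathcal E_q\le2e$.

**The iteration.** For each $e$, set $\tau=\varepsilon e/(6\kappa q)$. For $t=0,\dots,\lceil2\kappa\log(2\kappa/\varepsilon)\rceil$, compute

$$T_t=g_t-\nabla R(g_t),\qquad g_{t+1}=\widehat{M_t}\,T_t.$$

To obtain $M_t$, run Algorithm 1 on $T_t$ with budget $r=2d$ and accuracy $1$. Start at the least level $\Lambda=(1+\gamma)^j\tau$, $j\ge0$, that is at least $\operatorname{Tr}\Phi(I)$, and stop after the phase at level $\tau$. No phase is rejected, because Eq. (5) bounds the loss by $(1+2\gamma)d$ times the current level.

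Among all iterates with $\operatorname{rank}M_t\le54\kappa q/\varepsilon$, choose the one with the smallest $R(g_{t+1})$. Return a basis $W$ of the range of its $M_t$. Then $\mathcal E(W)\le R(g_{t+1})$.

Since $\widehat M\varphi(x)=\varphi(Mx)$, each $T_t$ is an expansion over at most $n(t+1)$ points of norm at most $\max_i\|x_i\|$. Algorithm 1 therefore applies, and Lemma 3 bounds the cost of each phase.

The quantity $\log\Lambda$ grows at most linearly in $t$. Indeed, the norm $\|Z\|_*^2=\sum_k(k+1)\|Z_k\|^2$ satisfies $\operatorname{Tr}\Phi(I)\le\|T\|_*^2$ and is not increased by $\widehat M$. Since $\nabla\ell$ is Lipschitz, $\|T_t\|_*\le C(1+\|g_t\|_*)$ for an input-dependent constant $C$.

**One step.** Fix the correct value of $e$. Put $a_t=\|z-g_t\|$ and

$$h_t(g)=R(g_t)+\langle\nabla R(g_t),g-g_t\rangle+\tfrac12\|g-g_t\|^2=h_t(T_t)+\tfrac12\|g-T_t\|^2.$$

Smoothness gives $h_t\ge R\ge0$. Strong convexity gives $h_t(z)\le\mathcal E_q+\frac{1-\alpha}2a_t^2$. With $N=I-\widehat{M_t}$, we have $T_t-g_{t+1}=NT_t$, so

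$$h_t(g_{t+1})=h_t(z)-\tfrac12a_{t+1}^2+\langle z-g_{t+1},NT_t\rangle. \tag{8}$$

The operators $N$ and $\widehat{M_t}$ commute and lie between $0$ and $I$. We can therefore define $b_t\ge0$ by

$$b_t^2=\langle g_{t+1},NT_t\rangle\ge\langle g_{t+1},Ng_{t+1}\rangle.$$

Put $s=2q\tau$. Applying Lemma 4(b) to all multiples of $z$ gives

$$\langle z,NT_t\rangle\le\sqrt s\,\|N^{1/2}z\|\le\sqrt s\,(a_{t+1}+b_t)\le\tfrac\alpha4a_{t+1}^2+\tfrac12b_t^2+(\kappa+\tfrac12)s.$$

Our choice of $\tau$ ensures $(\kappa+\frac12)s\le\varepsilon\mathcal E_q/2$. Substituting into Eq. (8) yields

$$v_t:=h_t(g_{t+1})+\tfrac12b_t^2\le(1+\tfrac\varepsilon2)\mathcal E_q+\tfrac12(1-\alpha)a_t^2-\tfrac12(1-\tfrac\alpha2)a_{t+1}^2. \tag{9}$$

**Some iterate is good.** If $v_t>(1+\varepsilon)\mathcal E_q$, Eq. (9) forces both

$$a_t^2>\varepsilon\mathcal E_q\qquad\text{and}\qquad a_{t+1}^2\le(1-\alpha/2)a_t^2.$$

Since $a_0^2\le2\kappa\mathcal E_q$, this cannot hold for every $t$ in our range. Hence $v_t\le(1+\varepsilon)\mathcal E_q$ for some $t$.

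For this $t$, we have $R(g_{t+1})\le v_t\le(1+\varepsilon)\mathcal E_q$. Moreover, $\|NT_t\|^2\le2h_t(g_{t+1})$, so

$$\langle T_t,NT_t\rangle=\|NT_t\|^2+b_t^2\le2v_t\le8e.$$

Lemma 4(a) gives $\operatorname{rank}M_t\le8e/(0.9\tau)\le54\kappa q/\varepsilon$. ∎

## Appendix F: Proof for Theorem 5

We use the following result of Bansal and Khot [23, Section 7.2], in the form given in [24, Theorem 4]. Assume their hypothesis, and fix $\eta>0$ and a positive integer $C$. For a bipartite graph with sides $A$ and $B$ of size $d$, it is NP-hard to distinguish these cases:

- **Yes.** The sides can be partitioned into $A_1,\dots,A_C$ and $B_1,\dots,B_C$, all of size at least $(1-\eta)d/C$, with no edge between $A_i$ and $B_j$ when $j<i$.
- **No.** Any subsets of $A$ and $B$ of size at least $\eta d$ are joined by an edge.

Take $\eta$ small in terms of $\rho$ and $\zeta$, and let $C=\lceil1/\eta\rceil$. Choose an integer $t$ with $(13/16)^t\le\eta$.

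**Test vectors.** Let $s=\sum_{l=1}^tj_l\sigma_l$, with all $j_l$ and $\sigma_l$ independent. Each $j_l$ is uniform on $\{1,\dots,C\}$. Each $\sigma_l$ is drawn from a 4-wise independent family of uniform sign vectors in $\mathbb R^d$ of polynomial size [25]. Thus $s$ is uniform on a multiset $\mathcal S$ of polynomial size, and $\|s\|^2\le dt^2C^2$.

For every $u\ne0$,

$$\Pr\big(|u^Ts|<\|u\|/4\big)\le2\eta. \tag{10}$$

Indeed, the Paley–Zygmund inequality gives $\Pr(|u^T\sigma_l|\ge\|u\|/2)\ge3/16$. So some $l$ has this property, except with probability $\eta$. Given all the other variables, at most one value of that $j_l$ makes $|u^Ts|<\|u\|/4$.

**The instance.** Identify $B$ with the coordinates of $\mathbb R^d$. For $a\in A$ and $s\in\mathcal S$, let $x_{a,s}$ agree with $s$ on the neighbors of $a$ and vanish elsewhere. Discard zero vectors. Let $\Gamma$ be diagonal with entries $\|x_{a,s}\|^{-2p}/(d|\mathcal S|)$, and set

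$$p=\lceil16dt^2C^2/\eta^3\rceil,\qquad q=\lfloor(1-2\eta)d/\rho\rfloor.$$

With $Q=I-WW^T$,

$$\Delta(W)=\frac1{d|\mathcal S|}\sum_{x_{a,s}\ne0}\left[1-\Big(1-\frac{\|Qx_{a,s}\|^2}{\|x_{a,s}\|^2}\Big)^p\right].$$

**The yes case.** Let $j$ be the largest integer with $j/C+\eta\le(1-2\eta)/\rho$. The last $j$ parts of $B$ contain at most $(j/C+\eta)d$ vertices, and hence at most $q$. The last $j$ parts of $A$ contain at least $(1/\rho-5\eta)d$ vertices, and all their neighbors lie in those parts of $B$. Projecting onto these coordinates shows that $\Delta_q\le1-1/\rho+5\eta$.

**The no case.** Suppose $W$ has at most $\rho q$ columns. Then $\operatorname{Tr}Q\ge2\eta d$, so at least $\eta d$ coordinates $b$ have $Q_{bb}\ge\eta$. All but at most $\eta d$ vertices $a$ have such a neighbor $b$.

For such a pair, let $u$ be the restriction of $Qe_b$ to the neighbors of $a$. Then $\|u\|\ge\eta$ and $\|Qx_{a,s}\|\ge|u^Ts|$. By Eq. (10), $\|Qx_{a,s}\|\ge\eta/4$ for at least a $1-2\eta$ fraction of $\mathcal S$. For those $s$, the bracket is at least $1-e^{-1/\eta}\ge1-\eta$. Therefore $\Delta(W)\ge1-4\eta$. ∎

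## Appendix G: Proof for Proposition 1

It is NP-hard to approximate the independence number of a cubic graph within some constant factor [26]. Take a cubic graph with $\nu$ vertices, edge set $E$ and independence number $\alpha$. Note that $\alpha\ge\nu/4$.

Define $a_v=2\nu e_v$ for each vertex and $a_{uv}=(a_u+a_v)/2$ for each edge. For an orthogonal projection $P$, put

$$h(P)=\sum_v2^{-\|Pa_v\|^2}-\sum_{uv\in E}2^{-\|Pa_{uv}\|^2}.$$

Let $z_v=2^{-\|Pa_v\|^2}\in[0,1]$. Convexity gives $2^{-\|Pa_{uv}\|^2}\ge\sqrt{z_uz_v}\ge z_uz_v$. Hence, for $P$ of any rank,

$$h(P)\le\sum_vz_v-\sum_{uv\in E}z_uz_v\le\alpha.$$

The last inequality holds because the multilinear expression is maximized at the indicator of a vertex set, and deleting one endpoint of each edge inside that set leaves an independent set.

Conversely, let $P$ delete the coordinates of a maximum independent set. Then $h(P)\ge\alpha-|E|2^{-\nu^2}\ge\alpha-1$. Also, all values of $h$ lie in an interval of length $5\nu/2\le10\alpha$.

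For (a), use the points $0$, $a_v$ and $a_{uv}$ with the kernel $2^{-\|x-x'\|^2}$. Pair $0$ with each $a_v$ by symmetric entries $1/2$ of $\Gamma$, and with each $a_{uv}$ by entries $-1/2$. Add a multiple of the identity to make $\Gamma$ PSD. The objective is $h(WW^T)$ plus a known constant.

For (b), use the points $a_v$ and $a_{uv}$, and let $\Gamma$ be diagonal with entries $2^{-\|a_v\|^2}$ and $-2^{-\|a_{uv}\|^2}$. The objective is $h(I-WW^T)$.

In either case, run an algorithm achieving Eq. (2) for every $q$. The best value of $h$ it finds lies between $(1-10\theta)\alpha-1$ and $\alpha$. For small enough $\theta$, computing such a value is NP-hard. ∎
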